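# Exact Extremal Laws and Bootstrap-Free Confidence Bounds for the Checkerboard Tail Dependence Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting variance of the checkerboard estimator of a tail dependence coefficient contains unknown derivatives, so the estimator is calibrated by the bootstrap. We ask how much of its distribution is decided by the coefficient alone. At the grid nodes we find the worst-case tail probabilities in both directions, for every number $k$ of tail observations and without smoothness. The worst case for overestimation is the binomial law, and the worst case for underestimation is the minimum of two coupled binomials. The main step shows that, in the extremal models, the number of joint exceedances is a sum of independent Bernoulli variables determined by a Toeplitz matrix. Consequently the lower Clopper–Pearson limit, with a small change at a count of one, is valid for tail dependence with unknown margins. The upper limit needs an explicit correction. Between the nodes, the estimator is dominated by a binomial proportion in increasing convex order, for every grid size.

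## 1. Introduction

Let $C$ be a bivariate copula with lower tail copula
$$\Lambda_L(x,y)=\lim_{s\downarrow0}C(sx,sy)/s .$$
The coefficient $\lambda_L=\Lambda_L(1,1)$ is the usual summary of extremal dependence. With unknown margins it is estimated by $N_k/k$, where $N_k$ counts the observations whose two ranks are both at most $k$. The count looks like a number of successes in $k$ trials. The trials are dependent, however, and the law of $N_k$ involves the whole function $\Lambda_L$.

Inference has therefore been asymptotic. Gaussian limits under differentiability are due to Huang (1992) and Schmidt and Stadtmüller (2006), and the multiplier bootstrap to Bücher and Dette (2013). Bücher, Segers and Volgushev (2014) removed differentiability by weakening the mode of convergence. For finite samples, Goix, Sabourin and Clémençon (2015) proved deviation bounds of order $k^{-1/2}$ with an unspecified constant; see Lhaut, Sabourin and Segers (2022) for refinements. Most recently, Bücher, Choi, Effertz and Volgushev (2026) bounded the linearization error under regularity conditions on the partial derivatives. They also point out that the available concentration bounds do not give non-conservative inference.

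Choudhury, Das and Ghosh (2026), henceforth CDG, introduced the checkerboard estimator $\hat\lambda_{L,n}^{(m)}$ on an $m\times m$ grid. They proved its asymptotic normality for differentiable $\Lambda_L$ when $m\gg n/\sqrt k$. They then turned to the bootstrap, because the variance in their Corollary 3.1 contains $a=\partial_x\Lambda_L(1,1)$ and $b=\partial_y\Lambda_L(1,1)$. Euler's relation $a+b=\lambda_L$ reduces that variance to
$$\sigma_L^2=(1-\lambda_L)(\lambda_L-2ab)\le\lambda_L(1-\lambda_L).\tag{1.1}$$
It is known that ranks can lower limiting variances (Genest and Segers, 2010; Bücher, 2014). But the right side of (1.1) is a binomial variance, which suggests a finer question:

*For given $k$ and $m$, what are the worst possible laws of $\hat\lambda_{L,n}^{(m)}$ at a given level of tail dependence? Is the binomial one of them?*

The closest earlier result concerns $k=1$. The limit of $\mathbf P(N_1=1)$ is the extremal concurrence probability, which equals Kendall's tau of the limiting extreme value copula (Dombry, Ribatet and Stoev, 2018). Lebedev (2018) showed that this tau has the sharp bounds $\lambda_L/(2-\lambda_L)$ and $\lambda_L$. We use his extremal dependence structures and determine the law of $N_k$ under them for every $k$. Our contributions are the following.

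**(A)** Theorem 3.1 gives attained bounds on both tails of $N_k$, for every copula and every $n$. The only error term is exponentially small in $k$.

**(B)** Theorem 3.2 shows that the count in the upper extremal models has a determinantal generating function.

**(C)** Theorem 3.3 proves binomial domination of $\hat\lambda_{L,n}^{(m)}$ in increasing convex order. It needs no condition on $m$ and uses only the diagonal of $C$.

**(D)** Theorem 4.1 gives confidence limits that need no resampling. Except for the lower limit at a count of one, no monotone function of the count improves on them. They require neither differentiability nor $k\to\infty$.

Section 2 fixes notation. Section 3 states the main results and Section 4 applies them. The lemmas are proved in Appendix A and the theorems in Appendix B. For the upper tail, reverse the ranks.

## 2. Checkerboard Construction and Local Tail Dependence

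### 2.1. Checkerboard-based tail coefficient

Let $(U_r,V_r)$, $1\le r\le n$, be independent with distribution function $C$. Only their ranks $(R_r,S_r)$ are used. The empirical copula is
$$\hat C_n(u,v)=n^{-1}\#\{r:R_r\le nu,\ S_r\le nv\}.$$
Let $T_m$ be bilinear interpolation on $\{0,1/m,\dots,1\}^2$. For an integer $1\le k\le n$, the estimator of CDG is
$$\hat\lambda_{L,n}^{(m)}=\frac nk\,(T_m\hat C_n)\Big(\frac kn,\frac kn\Big).$$

Let $\theta$ be the fractional part of $mk/n$, and put
$$k_-=\Big\lfloor \frac nm\Big\lfloor \frac{mk}n\Big\rfloor\Big\rfloor,\qquad k_+=\Big\lfloor \frac nm\Big\lceil \frac{mk}n\Big\rceil\Big\rfloor,\qquad \phi(i)=(1-\theta)\mathbf 1\{i\le k_-\}+\theta\,\mathbf 1\{i\le k_+\}.$$
Then
$$k\hat\lambda_{L,n}^{(m)}=\sum_{r=1}^n\phi(R_r)\phi(S_r),\qquad 0\le\phi\le1,\qquad\sum_{i=1}^n\phi(i)\le k.\tag{2.1}$$
If $k/n$ is a grid node, this sum is $N_k=\#\{r:R_r\le k,\ S_r\le k\}$.

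### 2.2. Tail dependence on a finite corner

A finite sample cannot resolve an arbitrarily small corner of the square. We therefore fix $0<t\le1/2$ and define
$$\underline\lambda_t=\inf_{0<u\le t}\frac{C(u,u)}u,\qquad \overline\lambda_t=\sup_{0<u\le t}\frac{C(u,u)}u,$$
$$\lambda_t^*=\min\{a+b:\ a,b\ge0,\ C(u,v)\le au+bv\text{ on }[0,t]^2\}.$$
These numbers exist for every copula, and $\underline\lambda_t\le\overline\lambda_t\le\lambda^*_t\le1$.

Suppose that $\Lambda_L$ exists, and put
$$\varepsilon(t)=\sup_{0<u\vee v\le t}\frac{|C(u,v)-\Lambda_L(u,v)|}{u\vee v}.$$
Copulas are uniformly Lipschitz, so $\varepsilon(t)\to0$ as $t\downarrow0$. A tail copula is concave, nondecreasing and homogeneous. It therefore lies below a plane $ax+by$ with $a,b\ge0$ and $a+b=\lambda_L$. Hence
$$\lambda_L-\varepsilon(t)\le\underline\lambda_t\le\lambda_L\le\overline\lambda_t\le\lambda_t^*\le\lambda_L+2\varepsilon(t).\tag{2.2}$$

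The probability that one of the two $k$th order statistics exceeds $t$ is at most
$$\delta_k=2\,\mathbf P(\mathrm{Bin}(n,t)<k).$$
If $nt\ge k$, then $\delta_k\le2\exp\{-(nt-k)^2/(2nt)\}$. In particular, $\delta_k\le2e^{-k/4}$ for $t=2k/n$.

### 2.3. Two reference laws

Let $(\Gamma_i)$, $(\Gamma_i')$ and $(\Gamma_i'')$ be the arrival times of three independent unit-rate Poisson processes. For $1\le l\le k$, put
$$Z_l=\frac{\Gamma_l}{\Gamma_l+\Gamma'_{k+1-l}},\qquad Z_l'=\frac{\Gamma_l}{\Gamma_l+\Gamma''_{k+1-l}},$$
$$G_l(\lambda)=\mathbf P(Z_l\le\lambda)=\mathbf P(\mathrm{Bin}(k,\lambda)\ge l),\qquad H_l(\lambda)=\mathbf P(Z_l\vee Z'_l\le\lambda).$$
Thus $H_l(\lambda)$ is the probability that two coupled $\mathrm{Bin}(k,\lambda)$ variables are both at least $l$. Both functions are continuous and strictly increasing on $[0,1]$.

## 3. Main Results

### 3.1. Results at the grid nodes

**Theorem 3.1 (Extremal laws).** *Let $C$ be any copula, let $1\le l\le k\le n$ be integers, and let $0<t\le1/2$.*

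*(a) We have* $\ \mathbf P(N_k\ge l)\ge H_l(\underline\lambda_t)-\delta_k$.

*(b) If $l\ge k\lambda_t^*+1$, then*
$$\mathbf P(N_k\ge l)\le \mathbf P\big(\mathrm{Bin}(k,\lambda_t^*)\ge l\big)+\delta_k .$$
*Moreover, $\mathbf P(N_k\ge1)\le k\lambda_t^*+\delta_k$.*

*(c) For each $\lambda\in(0,1)$ there are two copulas with $\underline\lambda_t=\lambda_t^*=\lambda_L=\lambda$ for all $t\le 1/2$. For all $l,k,n$, the probability $\mathbf P(N_k\ge l)$ is within $\delta_k$ of $H_l(\lambda)$ under the first, and within $\delta_k$ of $G_l(\lambda)$ under the second.*

The proof is in Section B.2. Taking $k=1$, letting $n\to\infty$ and then $t\downarrow 0$ recovers Lebedev's bounds.

Part (a) follows by comparison with $\lambda(x\wedge y)$, the smallest tail copula with coefficient $\lambda$. Part (b) is harder because there is no largest one. There is instead a family of maximal elements,
$$\Lambda_{a,b}(x,y)=\min\{x,\,y,\,ax+by\},\qquad a+b=\lambda .$$
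The next theorem solves each of these models.

**Theorem 3.2 (Determinantal law of the extremal count).** *Let $a,b\ge0$ with $c=1-a-b>0$. Let $\mu_1,\dots,\mu_k$ be the eigenvalues of*
$$K_k=\big(\rho^{|i-j|}\big)_{1\le i,j\le k},\qquad \rho=\sqrt{\frac{ab}{(1-a)(1-b)}}\,.$$
*The numbers $p_i=1-c\mu_i$ lie in $[0,1)$ and sum to $k(a+b)$. Let $B$ be a sum of independent Bernoulli variables with means $p_1,\dots,p_k$. If $C(u,v)\le au+bv$ on $[0,t]^2$, then*
$$\mathbf P(N_k\ge l)\le\mathbf P(B\ge l)+\delta_k\qquad\text{for every } l.$$
*If $C=\Lambda_{a,b}$ on $[0,t]^2$, the two probabilities differ by at most $\delta_k$.*

The proof is in Section B.1. Kernels of the form $c\rho^{|i-j|}$ are known from determinantal renewal processes (see Lyons and Steif, 2003). Their connection with ranks appears to be new.

The theorem gives a finite-$k$ form of (1.1), since
$$k^{-1}\operatorname{Var}B=c-\frac{c^2}k\operatorname{tr}K_k^2\ \longrightarrow\ c-c^2\,\frac{1+\rho^2}{1-\rho^2}=c\,(a+b-2ab).$$
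It also shows that Theorem 3.1(b) needs some restriction on $l$. For $k=2$ we have $\mathbf P(B\ge1)=1-c^2(1-\rho^2)$, which exceeds the binomial value when $ab>0$.

### 3.2. Results for an arbitrary grid size

Between the nodes the estimator mixes four dependent counts, and the comparison behind Theorem 3.1 no longer applies. A different argument covers every grid.

**Theorem 3.3 (Binomial domination of the checkerboard estimator).** *Let $C$ be any copula, and let $m\ge1$, $1\le k\le n$ and $0<t\le1/2$. Put $\Omega=\{U_{(k_+)}\vee V_{(k_+)}\le t\}$, so that $\mathbf P(\Omega^c)\le\delta_{k_+}$. For every nondecreasing convex $f$,*
$$\mathbf E f\big(k\hat\lambda_{L,n}^{(m)}\mathbf 1_\Omega\big)\le\mathbf E f\big(\mathrm{Bin}(k,\overline\lambda_t)\big).\tag{3.1}$$
*Consequently, for integers $1\le l\le k$,*
$$\mathbf P\big(k\hat\lambda_{L,n}^{(m)}\ge l\big)\le e\,G_l(\overline\lambda_t)+\delta_{k_+}.\tag{3.2}$$

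The proof, in Section B.3, bounds (2.1) by a sum of two signed rank statistics. It then moves the observations onto the diagonal while keeping the margins uniform.

No matching lower bound can hold for all grids, because (2.1) gives $\hat\lambda_{L,n}^{(m)}\le mk/n$ when $m<n/k$. We do not know whether the factor $e$ can be dropped between the nodes under the hypotheses of Theorem 3.1(b).

## 4. Tail Coefficient Inference without the Bootstrap

Fix a one-sided level $0<\alpha<1/4$, and let $k/n$ be a grid node. Define
$$\lambda_{\rm lo}(0)=0,\qquad\lambda_{\rm lo}(1)=\alpha/k,\qquad\lambda_{\rm lo}(l)=G_l^{-1}(\alpha)\quad(2\le l\le k),$$
$$\lambda_{\rm up}(l)=H_{l+1}^{-1}(1-\alpha)\quad(0\le l<k),\qquad\lambda_{\rm up}(k)=1 .$$
For $l\ne1$, $\lambda_{\rm lo}(l)$ is the lower limit of Clopper and Pearson (1934). The upper limit is the $(1-\alpha)$-quantile of
$$\frac{\Gamma_{l+1}}{\Gamma_{l+1}+\min(\Gamma'_{k-l},\Gamma''_{k-l})}.$$
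This is their formula with one gamma variable replaced by the minimum of two.

**Theorem 4.1 (Validity and optimality of the limits).**

*(a) For every copula, $1\le k\le n$ and $0<t\le1/2$,*
$$\mathbf P\big(\lambda_{\rm lo}(N_k)>\lambda^*_t\big)\le\alpha+\delta_k,\qquad\mathbf P\big(\lambda_{\rm up}(N_k)<\underline\lambda_t\big)\le\alpha+\delta_k .$$

*(b) Suppose that $\Lambda_L$ exists and $0<\lambda_L<1$. If $k=o(n)$ and $\sqrt k\,\varepsilon(2k/n)\to0$, then*
$$\limsup_{n}\mathbf P\big(\lambda_{\rm lo}(N_k)>\lambda_L\big)\le\alpha,\qquad\limsup_n\mathbf P\big(\lambda_{\rm up}(N_k)<\lambda_L\big)\le\alpha .\tag{4.1}$$

*(c) Fix $k$. Let $\tilde\lambda_{\rm lo},\tilde\lambda_{\rm up}:\{0,\dots,k\}\to[0,1]$ be nondecreasing and satisfy (4.1) for every copula as in (b). Then $\tilde\lambda_{\rm up}\ge\lambda_{\rm up}$, and $\tilde\lambda_{\rm lo}(l)\le\lambda_{\rm lo}(l)$ for $l\ne1$.*

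The proof is in Section B.4. The bias condition in (b) is automatic for bounded $k$. It also follows from condition (C.2) of CDG, with nonincreasing $A$, together with their requirement $\sqrt kA(n/k)\to0$. Their differentiability condition (C.1) is not needed, so Marshall–Olkin and max-linear tails are covered.

Part (c) is optimality in the sense of Buehler (1957). It does not concern procedures that use more of the data than $N_k$.

**Remark 4.1 (Length).** Since $1-H_l\le2(1-G_l)$, the limit $\lambda_{\rm up}$ is at most the upper Clopper–Pearson limit at level $\alpha/2$. In the differentiable case, (1.1) gives
$$\sigma_L^2\ge\lambda_L(1-\lambda_L)(1-\lambda_L/2).$$
At 90% confidence, our interval is therefore asymptotically at most $1.10/\sqrt{1-\lambda_L/2}$ times as long as the normal interval with known $\sigma_L$.

**Remark 4.2 (Clayton copula).** One simulation design of CDG has $C(u,v)=(u^{-2}+v^{-2}-1)^{-1/2}$, $n=2000$ and $k=299$. By convexity of $u^{-2}$,
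$$C(u,v)\le C(s,s)=s(2-s^2)^{-1/2},\qquad s=(u+v)/2.$$
With $t=0.2$ we obtain $\underline\lambda_t=\lambda_L\approx0.707$, $\lambda_t^*=5/7\approx0.714$ and $\delta_k<10^{-5}$.

## Appendix A. Proofs of Requisite Lemmas

Call a probability measure on $(0,\infty]^2$ a *$t$-law* if both margins agree with Lebesgue measure on $(0,t]$. For a sample of size $n$, let $N_k^t$ count the points with both coordinates at most $t$ and both ranks at most $k$.

The first lemma is a truncated form of the classical concordance argument for quadrant statistics (cf. Lehmann, 1966; Yanagimoto and Okamoto, 1969; Tchen, 1980).

**Lemma A.1.** *If two $t$-laws have distribution functions $F_1\le F_2$ on $[0,t]^2$, then $N_k^t$ is stochastically smaller under $F_1$ than under $F_2$.*

*Proof.* Condition on $n-1$ independent points, each drawn from either law. Among them, let $I$ be the set with first coordinate at most $t$ and first rank at most $k$. Define $I'$ in the same way with $k-1$ in place of $k$. Let $x$ be the $k$th smallest first coordinate if $|I|=k$, and let $x=t$ otherwise. Define $J,J',y$ from the second coordinates.

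Add the last point $(U,V)$. Almost surely, the value of $N_k^t$ is determined by $(\mathbf 1\{U\le x\},\mathbf 1\{V\le y\})$, and the four values are
$$n_{00}=|I\cap J|,\quad n_{10}=|I'\cap J|,\quad n_{01}=|I\cap J'|,\quad n_{11}=|I'\cap J'|+1 .$$
Clearly $n_{00}\ge n_{01}$. Also $n_{11}\ge n_{10}$, because $|J\setminus J'|\le1$.

Let $f$ be nondecreasing. The margins are fixed on $(0,t]$, so the conditional mean of $f(N_k^t)$ depends on the law $F$ of the last point only through the term
$$F(x,y)\,\big[f(n_{11})-f(n_{10})+f(n_{00})-f(n_{01})\big].$$
The bracket is nonnegative. Replacing $F_1$ by $F_2$ one point at a time proves the lemma. $\square$

Let $\nu$ be a measure on $(0,\infty]^2\setminus\{(\infty,\infty)\}$ whose margins are Lebesgue on $(0,\infty)$ and which satisfies $\nu(sA)=s\nu(A)$. Put $\Lambda(x,y)=\nu((0,x]\times(0,y])$. In a Poisson process with intensity $\nu$, let $N_k^\Lambda$ count the points with both ranks at most $k$.

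**Lemma A.2.** *If $C\le\Lambda$ on $[0,t]^2$, then $\mathbf P(N_k\ge l)\le\mathbf P(N_k^\Lambda\ge l)+\delta_k$. If $C\ge\Lambda$ there, then $\mathbf P(N_k\ge l)\ge\mathbf P(N^\Lambda_k\ge l)-\delta_k$.*

*Proof.* We have $\nu\{x\wedge y\le s\}=\kappa s$, where $\kappa=2-\Lambda(1,1)\le2$. By homogeneity the Poisson points can be written as $\Gamma_r\Theta_r$. Here the $\Theta_r$ are i.i.d. on $\{x\wedge y=1/\kappa\}$ and independent of $(\Gamma_r)$.

Divide all points by $\Gamma_{n+1}$, which changes no rank. Up to order, the first $n$ points become an i.i.d. sample from the restriction of $\nu$ to $\{x\wedge y\le1/\kappa\}$. Since $t\le1/\kappa$, this is a $t$-law with distribution function $\Lambda$ on $[0,t]^2$. All remaining points have both coordinates above $t$.

In this model, and in the sample from $C$, the truncated count is at most the full count. They agree unless fewer than $k$ first coordinates, or fewer than $k$ second coordinates, lie in $(0,t]$. That event has probability at most $\delta_k$. Now apply Lemma A.1. $\square$

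**Lemma A.3.** *With the notation of Theorem 3.2, let $M_k=k-N_k^{\Lambda_{a,b}}$. Then*
$$\mathbf E(1-w)^{M_k}=\det(I-cwK_k).$$

*Proof.* **Step 1: an integral formula.** The Poisson process for $\Lambda_{a,b}$ consists of the points
$$\Big(\frac{\Gamma_r}a,\frac{\Gamma_r}{1-b}\Big)\quad\text{and}\quad\Big(\frac{\Gamma'_r}{1-a},\frac{\Gamma'_r}b\Big),\qquad r\ge1,$$
with $1/0=\infty$. Indeed, its margins are Lebesgue, and
$$\min\{ax,(1-b)y\}+\min\{(1-a)x,by\}=\Lambda_{a,b}(x,y).$$
The points lie on a flat ray of slope $a/(1-b)$ and a steep ray of slope $(1-a)/b$.

Let $x$ and $y$ be the $(k+1)$th smallest first and second coordinates, and suppose that $M_k=j\ge1$. Then some point has first coordinate below $x$ and second coordinate at least $y$. Another has second coordinate below $y$ and first coordinate at least $x$. Hence $y/x$ lies strictly between the two slopes, that is,
$$u=(1-a)x-by>0,\qquad v=(1-b)y-ax>0 .$$
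In particular, $x$ and $y$ belong to different points.

For fixed $(x,y)$ in this wedge, the lower left, upper left and lower right quadrants at $(x,y)$ have intensities $ax+by$, $u$ and $v$. A point with second coordinate $y$ lies on the steep ray with probability $b$, and exactly then its first coordinate is below $x$. A point with first coordinate $x$ lies on the flat ray with probability $a$, and exactly then its second coordinate is below $y$.

Write $\pi_j(s)=e^{-s}s^j/j!$. Mecke's formula for pairs of points gives, for $1\le j\le k$,
$$\mathbf P(M_k=j)=\iint_{u,v>0}\pi_{k-j}(ax+by)\,\big[(1-b)\pi_j(u)+b\pi_{j-1}(u)\big]\big[(1-a)\pi_j(v)+a\pi_{j-1}(v)\big]\,dx\,dy .\tag{A.1}$$

**Step 2: summation over $k$.** The change of variables satisfies $du\,dv=c\,dx\,dy$ and $ax+by=(au+bv)/c$. For $0\le z<1$, put
$$h=(1-a)(1-b)-abz,\qquad q=(1-b-az)(1-a-bz).$$
Direct expansion gives
$$h=c+ab(1-z),\qquad q=(1-z)h+c^2z.\tag{A.2}$$

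Multiply (A.1) by $z^k$ and sum over $k\ge j$. The first factor becomes $z^je^{-(1-z)(au+bv)/c}$, so the integral factorizes. We have
$$\int_0^\infty\big[(1-b)\pi_j(u)+b\pi_{j-1}(u)\big]e^{-(1-z)au/c}\,du=\frac hc\Big(\frac c{1-b-az}\Big)^{j+1},$$
and symmetrically in $v$. Therefore
$$\sum_kz^k\,\mathbf P(M_k=j)=\frac{h^2}{cq}\Big(\frac{c^2z}q\Big)^j,\qquad j\ge1 .$$

Let $0\le w\le1$ and $D_k=\mathbf E(1-w)^{M_k}$, with $D_0=1$. Multiply the last identity by $(1-w)^j-1$ and sum over $j$. By (A.2),
$$\sum_{k\ge0}D_kz^k=\frac1{1-z}+\frac{h^2}c\Big[\frac1{(1-z)h+c^2wz}-\frac1{(1-z)h}\Big]=\frac{h-abcwz}{(1-z)h+c^2wz}.$$
Put $s=cw$, and divide the numerator and denominator by $(1-a)(1-b)=c/(1-\rho^2)$. The result is
$$\sum_{k\ge0}D_kz^k=\frac{1-\rho^2(1+s)z}{1-\beta z+\rho^2z^2},\qquad\beta=1+\rho^2-(1-\rho^2)s .$$
Thus $D_0=1$, $D_1=1-s$, and $D_k=\beta D_{k-1}-\rho^2D_{k-2}$ for $k\ge2$.

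**Step 3: the determinant.** In $I-sK_k$, subtract $\rho$ times row $k-1$ from row $k$, and then do the same with the columns. The last row and column become $(0,\dots,0,-\rho,\beta)$, and the leading block is unchanged. So $\det(I-sK_k)$ satisfies the same recursion, with the same initial values. Both sides of the claimed identity are polynomials in $w$, so it holds for all $w$. $\square$

**Lemma A.4.** *Let $(U,V)\sim C$ and $E=\{U\vee V\le t\}$. On an extended probability space there is a variable $W$, uniform on $[0,1]$, such that $U\wedge V\le W\le U\vee V$ on $E$, and*
$$\mathbf P(E,\,W\le u)\le\overline\lambda_tu\qquad(0\le u\le1).$$

*Proof.* Put $d(s)=C(s,s)$ and
$$Q(u)=\max_{0\le s\le t}\{d(s)-(s-u)_+\}.$$
This function is nondecreasing and 1-Lipschitz. It satisfies $0\le Q(u)\le\overline\lambda_tu$, and $Q(u)=\mathbf P(E)$ for $u\ge t$. We claim that
$$\mathbf P(U,V\in[v,u])\le Q(u)-Q(v),\qquad0\le v\le u\le t.\tag{A.3}$$
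Since $d$ is nondecreasing, the maximum defining $Q(v)$ is attained at some $s\in[v,t]$. If $s\ge u$, then $Q(u)-Q(v)\ge u-v$, which suffices. If $s<u$, then
$$Q(u)-Q(v)\ge d(u)-d(s)+s-v=\mathbf P(s<U\vee V\le u)+\mathbf P(v\le U\le s),$$
which also suffices.

By Artstein (1983), a nonempty random compact set $I$ can be coupled with a variable $W\in I$ of law $P$ if and only if $\mathbf P(I\subset O)\le P(O)$ for every open $O$. An interval contained in $O$ lies in a single component of $O$. Hence, if $\mathbf P(E)>0$, (A.3) verifies this condition for $I=[U\wedge V,U\vee V]$ given $E$, with $P=dQ/\mathbf P(E)$.

This defines $W$ on $E$, with $\mathbf P(E,W\le u)=Q(u)$. On $E^c$, choose $W$ so that $\mathbf P(E^c,W\le u)=u-Q(u)$. This is possible because $Q$ is 1-Lipschitz. $\square$

## Appendix B. Proofs of Main Theorems

### B.1. Proof of Theorem 3.2

Since $\rho<1$, the matrix $K_k$ is the correlation matrix of a nondegenerate autoregression. Hence every $\mu_i$ is positive. By Lemma A.3,
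$$\mathbf E\,s^{M_k}=\prod_{i=1}^k(1-c\mu_i+c\mu_is).$$
A probability generating function has no positive zero, so $c\mu_i\le1$. It follows that $N_k^{\Lambda_{a,b}}=k-M_k$ has the law of $B$. Also
$$\sum_i p_i=k-c\operatorname{tr}K_k=k(a+b).$$
Every copula satisfies $C(u,v)\le u\wedge v$, so the hypothesis gives $C\le\Lambda_{a,b}$ on $[0,t]^2$. Both conclusions now follow from Lemma A.2. $\square$

### B.2. Proof of Theorem 3.1

(a) Put $\lambda=\underline\lambda_t$. On $[0,t]^2$ we have $C(u,v)\ge C(u\wedge v,u\wedge v)\ge\lambda(u\wedge v)$. The Poisson process for $\Lambda=\lambda(x\wedge y)$ has the points
$$\Big(\frac{\Gamma_r}\lambda,\frac{\Gamma_r}\lambda\Big),\qquad\Big(\frac{\Gamma'_r}{1-\lambda},\infty\Big),\qquad\Big(\infty,\frac{\Gamma''_r}{1-\lambda}\Big).$$
Its count is at least $l$ exactly when at most $k-l$ points of each of the last two kinds precede the $l$th diagonal point. Almost surely, this is the event $\{Z_l\vee Z_l'\le\lambda\}$. Apply Lemma A.2.

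(b) There is nothing to prove if $\lambda_t^*=1$. Otherwise apply Theorem 3.2 with $a+b=\lambda_t^*$. Hoeffding (1956, Theorem 4) proved that a sum $B$ of $k$ independent Bernoulli variables with mean $kp$ satisfies
$$\mathbf P(B\le j)\ge\mathbf P(\mathrm{Bin}(k,p)\le j)\qquad\text{for integers } j\ge kp.$$
Take $j=l-1$. The bound for $l=1$ is Markov's inequality for $B$.

(c) The copula $\lambda(u\wedge v)+(1-\lambda)(u+v-1)_+$ equals $\lambda(u\wedge v)$ on $[0,1/2]^2$. Both parts of Lemma A.2 apply to it, and the computation in (a) gives $H_l(\lambda)$.

For the second copula, let $V$ be uniform. Put $U=V/\lambda$ if $V\le\lambda$, and $U=(1-V)/(1-\lambda)$ otherwise. This copula equals $\min(\lambda u,v)=\Lambda_{\lambda,0}(u,v)$ on $[0,1/2]^2$. Here $K_k=I$, so $B\sim\mathrm{Bin}(k,\lambda)$ in Theorem 3.2. $\square$

### B.3. Proof of Theorem 3.3

Write $\lambda=\overline\lambda_t$.

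**Step 1: signed rank statistics.** For $\mathbf x\in\mathbb R^n$ with distinct nonzero absolute values, put
$$\Psi(\mathbf x)=\sum_{r:\,x_r>0}\phi\big(\#\{s:|x_s|\ge|x_r|\}\big).$$
Among the $i$ entries of largest absolute value, the number of positive ones is
$$\sum_{j=1}^i\mathbf 1\{x_{(n+1-j)}+x_{(i+1-j)}>0\}.$$
The function $\Psi$ is a convex combination of these expressions for $i=k_-$ and $i=k_+$. It therefore extends to a coordinatewise nondecreasing function on $\mathbb R^n$.

Take $(U,V,W)$ and $E$ from Lemma A.4. Split $E$ into $\mathcal A=E\cap\{V\le U\}$ and $\mathcal B=E\cap\{U<V\}$. For an event $D$, write $\sigma_D=2\mathbf 1_D-1$. Define
$$X=\sigma_{\mathcal A}(1-U),\quad Y=\sigma_{\mathcal B}(1-V),\quad X'=\sigma_{\mathcal A}(1-W),\quad Y'=\sigma_{\mathcal B}(1-W).$$
Do this independently for each observation, and write the resulting $n$-vectors in bold.

On $\Omega$, every observation that contributes to (2.1) lies in $\mathcal A$ or $\mathcal B$. Bound its contribution by $\phi(R_r)$ in the first case and by $\phi(S_r)$ in the second. This gives
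$$k\hat\lambda_{L,n}^{(m)}\mathbf 1_\Omega\le\Psi(\mathbf X)+\Psi(\mathbf Y).\tag{B.1}$$

**Step 2: moving to the diagonal.** We claim that, for $x,y\in[-1,1]$,
$$\mathbf P(X>x,\,Y>y)\le\mathbf P(X'>x,\,Y'>y).\tag{B.2}$$
Put $u=1-|x|$ and $v=1-|y|$. Up to null sets, $\{X>x\}$ equals $\mathcal A\cap\{U\le u\}$ if $x\ge0$, and $\mathcal A\cup\{U>u\}$ if $x<0$. The other three variables are described in the same way. By symmetry, there are three cases.

- If $x,y\ge0$, both sides of (B.2) vanish.
- If $x\ge0>y$, the left event is $\mathcal A\cap\{U\le u,V>v\}$. Since $V\le W\le U$ on $\mathcal A$, it is contained in $\mathcal A\cap\{v<W\le u\}$, which is the right event.
- If $x,y<0$ and $u\ge v$, the left event is contained in $\{U>u\}\cup(\mathcal A\cap\{U\le u,V>v\})$. Its probability is at most $1-u+\mathbf P(\mathcal A,\,v<W\le u)$. This equals the right side, because $W$ is uniform.

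As $\Psi$ is nondecreasing, (B.2) allows us to replace $(X_r,Y_r)$ by $(X'_r,Y'_r)$ one index at a time, conditionally on the others. We obtain
$$\mathbf P\big(\Psi(\mathbf X)>s,\ \Psi(\mathbf Y)>s'\big)\le\mathbf P\big(\Psi(\mathbf X')>s,\ \Psi(\mathbf Y')>s'\big)\qquad\text{for all }s,s'.$$
Now use the identity $\mathbf E(\xi+\eta-z)_+=\int_{\mathbb R}\mathbf P(\xi>s,\,\eta>z-s)\,ds$. It shows that, for nondecreasing convex $f$,
$$\mathbf Ef\big(\Psi(\mathbf X)+\Psi(\mathbf Y)\big)\le\mathbf Ef\big(\Psi(\mathbf X')+\Psi(\mathbf Y')\big).\tag{B.3}$$

**Step 3: independent signs.** We have $\Psi(\mathbf X')+\Psi(\mathbf Y')=\Psi(\mathbf T)$, where $T=\sigma_E(1-W)$. By Lemma A.4,
$$\mathbf P(T\ge1-u)\le\lambda u,\qquad\mathbf P(T\le u-1)\ge(1-\lambda)u\qquad(0\le u\le1).$$
So $T$ is stochastically smaller than a uniform variable with an independent sign that is positive with probability $\lambda$. Hence $\Psi(\mathbf T)$ is stochastically smaller than $\sum_i\phi(i)\epsilon_i$, where the $\epsilon_i$ are independent Bernoulli$(\lambda)$ variables.

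The map $w\mapsto\mathbf Ef(\sum_iw_i\epsilon_i)$ is convex on the polytope $\{w\in[0,1]^n:\sum_i w_i\le k\}$. By (2.1), this polytope contains $\phi$. Its vertices are the 0–1 vectors with at most $k$ ones, so the maximum is $\mathbf Ef(\mathrm{Bin}(k,\lambda))$. Together with (B.1) and (B.3), this proves (3.1).

**Step 4: the tail bound.** We follow Bentkus (2004). The cases $\lambda\in\{0,1\}$ are immediate. Otherwise let $\xi\sim\mathrm{Bin}(k,\lambda)$ and $g_j=\mathbf P(\xi\ge j)$. The sequence $(g_j)_{j\in\mathbb Z}$ is log-concave. With $s=\log(g_{l-1}/g_l)>0$, it follows that
$$\mathbf P(\xi>x)\le g_le^{-s(x-l)}\qquad\text{for all real }x.$$
The function $f(x)=(1+s(x-l))_+$ dominates $\mathbf 1\{x\ge l\}$, and
$$\mathbf Ef(\xi)=s\int_{l-1/s}^\infty\mathbf P(\xi>x)\,dx\le e\,g_l .$$
Adding $\mathbf P(\Omega^c)$ gives (3.2). $\square$

### B.4. Proof of Theorem 4.1

Greenberg and Mohri (2014) proved that $\mathbf P(\mathrm{Bin}(k,p)\ge kp)>1/4$ whenever $kp>1$. If $2\le l<kp+1$, then $kp>1$ and $l\le\lceil kp\rceil$. Therefore
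$$l\ge2\ \text{ and }\ G_l(p)\le1/4\quad\Longrightarrow\quad l\ge kp+1.\tag{B.4}$$

(a) Let $l$ be the least integer with $\lambda_{\rm lo}(l)>\lambda_t^*$. If there is none, the first error event is empty. Otherwise it is contained in $\{N_k\ge l\}$. If $l=1$, then $k\lambda_t^*<\alpha$. If $l\ge2$, then $G_l(\lambda^*_t)<\alpha$ and (B.4) applies. In both cases Theorem 3.1(b) gives the first inequality.

Next let $l'$ be the largest integer with $\lambda_{\rm up}(l')<\underline\lambda_t$, if there is one. Then $l'<k$ and $H_{l'+1}(\underline\lambda_t)>1-\alpha$. The second error event is contained in $\{N_k\le l'\}$, and Theorem 3.1(a) bounds its probability by $\alpha+\delta_k$.

(b) Passing to subsequences, assume that $k$ is constant or that $k\to\infty$. Take $t=n^{-1/2}$ in the first case and $t=2k/n$ in the second. Then $\delta_k\to0$ and $\sqrt k\,\varepsilon(t)\to0$.

For $p\in\{\underline\lambda_t,\lambda_t^*\}$, the total variation distance between $\mathrm{Bin}(k,p)$ and $\mathrm{Bin}(k,\lambda_L)$ is $O(\sqrt k\,|p-\lambda_L|)$. By (2.2), this tends to zero. Since $Z_l$ and $Z_l'$ have the same law,
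$$\max_l|H_l(p)-H_l(\lambda_L)|\le2\max_l|G_l(p)-G_l(\lambda_L)|\to0 .$$

Define $l$ and $l'$ as in (a), but with $\lambda_L$ as the threshold. If $l\ge2$, then $G_l(\lambda_t^*)\le\alpha+o(1)$, so (B.4) applies for large $n$. If $l=1$, then $k<\alpha/\lambda_L$, and so $k\lambda_t^*\le\alpha+o(1)$. Finally, $H_{l'+1}(\underline\lambda_t)\ge1-\alpha-o(1)$. Theorem 3.1 now gives (4.1).

(c) Suppose that $\tilde\lambda_{\rm lo}(l)>\lambda>\lambda_{\rm lo}(l)$ for some $l\ne1$. Use the second copula of Theorem 3.1(c), with $t=1/2$. Its error probability is at least $\mathbf P(N_k\ge l)$, which tends to $G_l(\lambda)>\alpha$, where $G_0=1$. This contradicts (4.1).

Suppose instead that $\tilde\lambda_{\rm up}(l)<\lambda<\lambda_{\rm up}(l)$. Under the first copula, the error probability is at least $\mathbf P(N_k\le l)$. This tends to $1-H_{l+1}(\lambda)>\alpha$, where $H_{k+1}=0$, and again contradicts (4.1). $\square$
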